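\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ss}{\mathcal{S}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A converse Lyapunov theorem for time-symmetric forward-backward doubly stochastic differential equations in low dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider all time-symmetric forward-backward doubly stochastic equations with random Lipschitz coefficients whose noise coefficients have slopes, with respect to the unknown integrands, in a given compact set containing zero. Let $N$ be the total state dimension and $d,l$ the dimensions of the two noises. If $N=1$, or if $N=2$ and $\min(d,l)=1$, we prove that this class is uniquely solvable on short horizons exactly when It\^o's formula for one quadratic form is coercive on it. If there is no such form, the class contains a linear equation with no square integrable solution on any subinterval. The equivalence fails in all other dimensions, except possibly for $d=l=1$ and $3\le N\le55$, which we leave open. Sharp Lipschitz constants are obtained as applications.
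\end{abstract}

\textbf{Keywords} Forward-backward doubly stochastic differential equations, converse Lyapunov theorem, nonsolvability, planar Brownian motion.

\textbf{AMS} 60H10, 60H05, 93E20

\section{Introduction}

Backward doubly stochastic differential equations (BDSDEs) go back to Pardoux and Peng \cite{PP}, who solved them when the coefficient of the backward noise is a strict Euclidean contraction of the unknown integrand. Peng and Shi \cite{PS} coupled two such equations running in opposite directions:
\begin{equation}\label{eq}
\left\{
\begin{aligned}
-dx_t&=F(t,x_t,y_t,z_t,q_t)dt+G(t,x_t,y_t,z_t,q_t)dW_t-z_tdB_t,& x_0&=\xi,\\
-dy_t&=f(t,x_t,y_t,z_t,q_t)dt+g(t,x_t,y_t,z_t,q_t)dB_t-q_tdW_t,& y_T&=\eta.
\end{aligned}\right.
\end{equation}
Here $x\in\R^n$, $y\in\R^k$, the Brownian motions $W$ and $B$ have dimensions $d$ and $l$, and the $dB$ integrals are backward It\^o integrals. Their existence theorem rests on monotonicity. Zhu and Shi extended the theory to equations with jumps \cite{ZS1} and adapted Yong's method of bridges \cite{Yong} to it \cite{ZS2}. Mean-field versions are treated by Song and Wang \cite{SW}.

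Ji, Wei and Zhang \cite{JWZ} take (\ref{eq}) as a controlled state equation. Besides monotonicity they assume a Lipschitz condition in which the squared increments of $G$ and of $g$ in $(z,q)$ are at most $\alpha(|\Delta z|^2+|\Delta q|^2)$, with $\alpha<\frac12$. Their control enters $G$ and $g$, and the equation has to be solvable for every admissible control. What is needed is thus the solvability of a whole class of equations, in which the slope of $(G,g)$ with respect to $(z,q)$ moves randomly in a given set $\M$.

We ask for which sets $\M$ this is possible. The conditions in the works above are sufficient ones, and they come from It\^o's formula for quadratic forms in $(x,y)$. One would not expect such conditions to be necessary. For deterministic switched systems, stability does not imply the existence of a common quadratic Lyapunov function, even in the plane \cite{AS}.

For compact $\M$ containing $0$, short horizons and $N=n+k$, our answer is the following.
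\begin{itemize}
\item If $N=1$, or if $N=2$ and $\min(d,l)=1$, the class is solvable \emph{if and only if} a linear matrix inequality, condition (Q) below, has a solution. This includes the fully coupled scalar equation. If (Q) fails, there is a linear equation, with a random slope taking at most four values in $\M$, which has no square integrable solution on any subinterval, whatever the boundary values (Theorem \ref{main}).
\item In all other dimensions with $(d,l)\ne(1,1)$, and for $d=l=1$ with $N\ge56$, there are solvable convex classes for which (Q) fails (Theorem \ref{high}). We do not settle the cases $d=l=1$, $3\le N\le55$.
\end{itemize}

The sufficiency of (Q) is a short-time form of the method of bridges, and we claim no novelty for it. To our knowledge the converse and its dependence on the dimension are new. The converse uses the fact that a coefficient may look at the future of $B$. This allows one to stop a planar Brownian motion built from the equation's own output.

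Several ideas are borrowed. Convexity by concatenation in time is the mechanism of the lossless S-procedure of Megretski and Treil \cite{MT}. Families of vectors with equal covariance appear in Kwapie\'n's characterization of Hilbert space \cite{Kw}. The passage from approximate solutions of an adjoint equation to nonsolvability follows H\"ormander \cite{Ho}. The processes without drift used below are analogues of the Skorohod integral processes whose structure was described in \cite{DN,PTT}.

We give three applications. First, without monotonicity the bound $\alpha<\frac12$ is sharp for the scalar equation, even if $|\Delta z|^2+|\Delta q|^2$ is replaced by $\max(|\Delta z|^2,|\Delta q|^2)$. In this smaller class, linear equations without drift and with deterministic slopes are solvable for all $\alpha<1$. Second, for planar BDSDEs with scalar noises, the sharp contraction constant in an arbitrary norm is the reciprocal of a Banach--Mazur distance. Third, we solve a $k$-dimensional BDSDE whose Lipschitz constant may exceed the range of (Q) by any factor less than $k$.

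Sections 2.1 and 2.2 contain the tools and the precise question. Section 2.3 gives the answer, and Section 3 the applications.

\section{The main problem}

\subsection{Preliminaries}

Let $d,l\ge1$, $n,k\ge0$ and $N=n+k\ge1$. The Brownian motions $W$ and $B$ are independent. Write $\F^W_{s,t}$ and $\F^B_{s,t}$ for the completed $\sigma$-fields of their increments on $[s,t]$, and $\F_t=\F^W_{0,t}\vee\F^B_{t,T}$. The space $M^2$ consists of the square integrable, jointly measurable processes that are $\F_t$-measurable at almost every time $t$. Its continuous elements with square integrable supremum form $S^2$. Euclidean norms of vectors, matrices and tensors are denoted by $|\cdot|$, and $L^2$ norms in all variables present by $\|\cdot\|$. Constants $C$ may change from line to line.

On $\mathbb V=\R^{N\times d}\times\R^{N\times l}$ we use the nondegenerate form
\[
[v,v']=\langle a,a'\rangle-\langle b,b'\rangle,\qquad v=(a,b),\quad v'=(a',b').
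\]
An $N\times N$ matrix $P$ acts by $Pv=(Pa,Pb)$. A process with $X_r\in L^2(\F_r;\R^N)$ is \emph{driftless} on $[s,t]$, with \emph{integrand} $v=(a,b)\in M^2$, if
\[
X_r=X_s+\int_s^ra\,dW-\int_s^rb\,dB,\qquad s\le r\le t.
\]
For two such processes, the It\^o formula of \cite{PP} gives
\begin{equation}\label{ito}
E\langle X_t,X'_t\rangle-E\langle X_s,X'_s\rangle=E\int_s^t[v_r,v'_r]\,dr .
\end{equation}
Reversing time exchanges the roles of $(W,a)$ and $(B,b)$.

We call a function \emph{homogeneous} if it is continuous and $\phi(\lambda v)=\lambda^2\phi(v)$ for all real $\lambda$. Suppose that $\phi,\psi$ are homogeneous, $\psi\ge0$, and $\phi\le0$ wherever $\psi=0$. Compactness of the unit sphere then gives, for every $\varepsilon>0$,
\begin{equation}\label{cpt}
\phi(v)\le\varepsilon|v|^2+C_\varepsilon\psi(v).
\end{equation}

A \emph{kernel} is a square integrable field $K(s,r)\in\R^{N\times d\times l}$, $0<s<r<T$, such that $K(s,r)$ is $\F^W_{0,s}\vee\F^B_{r,T}$-measurable. Put
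\[
a^K_s=\sum_j\int_s^TK_{\cdot\cdot j}(s,r)\,dB^j_r,\qquad
b^K_r=\sum_i\int_0^rK_{\cdot i\cdot}(s,r)\,dW^i_s .
\]
Then $\|a^K\|=\|b^K\|=\|K\|$.

\begin{lemma}\label{kernel}
If $X$ is driftless on $[0,T]$, there is a single kernel $K$ such that
\[
a=a^0+a^K,\qquad b=b^0+b^K,
\]
where $a^0=E[a|\F^W_{0,T}]$ and $b^0=E[b|\F^B_{0,T}]$. Moreover $\|a^0\|\le\|X_T\|$ and $\|b^0\|\le\|X_0\|$.
\end{lemma}

\begin{proof}
Martingale representation in $B$, respectively in $W$, gives $a=a^0+a^K$ and $b=b^0+b^{K'}$ for two kernels $K,K'$.

The maps $K\mapsto\int_0^Ta^KdW$ and $K\mapsto\int_0^Tb^KdB$ are isometries. They agree on the kernels $\theta1_{(s_1,s_2]}(s)1_{(r_1,r_2]}(r)$ with $s_2\le r_1$ and $\theta$ bounded and $\F^W_{0,s_1}\vee\F^B_{r_2,T}$-measurable. These kernels span a dense subspace, so the two maps are one map $\mathcal I$. Its two expressions show that its range is orthogonal to the functionals of $B$ and to the functionals of $W$. Now
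\[
\mathcal I(K-K')=\Big(X_T-\int_0^Ta^0dW\Big)-\Big(X_0-\int_0^Tb^0dB\Big).
\]
The first bracket is a functional of $W$ and the second a functional of $B$. Hence $K=K'$. The two brackets are then equal and independent, so they are constant. This gives the two bounds.
\end{proof}

\subsection{Problem formulation}

Write $X=(x,y)$, $\zeta=(z,q)\in\R^{n\times l}\times\R^{k\times d}$, $\Phi=(F,f)$ and $\Gamma=(G,g)\in\R^{n\times d}\times\R^{k\times l}$. The map
\[
v(\zeta,\Gamma)=\left(\binom{-G}{q},\binom{-z}{g}\right)
\]
is a linear isometry onto $\mathbb V$. With $(a,b)=v(\zeta,\Gamma)$, equation (\ref{eq}) reads $dX=-\Phi\,dt+a\,dW-b\,dB$.

Throughout, $\M$ is a compact set of linear maps $\zeta\mapsto\Gamma$, and $0\in\M$. We consider coefficients satisfying the following conditions.

\smallskip
(H1) $\Phi$ and $\Gamma$ are jointly measurable, belong to $M^2$ for each fixed $(X,\zeta)$, and are $L$-Lipschitz in $(X,\zeta)$.

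(H2) For all $(\omega,t,X,\zeta,\zeta')$ there is $M\in\M$ with $\Gamma(t,X,\zeta)-\Gamma(t,X,\zeta')=M(\zeta-\zeta')$.
\smallskip

For convex $\M$, (H2) holds whenever $\Gamma$ is $C^1$ in $\zeta$ with Jacobian in $\M$. An admissible control is absorbed in the dependence on $(\omega,t)$.

\begin{definition}
The set $\M$ is solvable if for every $L$ there is $T_0>0$ with the following property. For all $T\le T_0$, all coefficients satisfying (H1) and (H2), and all $\xi\in L^2(\F_0)$, $\eta\in L^2(\F_T)$, equation (\ref{eq}) has a unique solution $(X,\zeta)\in S^2\times M^2$.
\end{definition}

Let $\Ss_M$ be the subspace of all $v(\zeta,M\zeta)$, and let $\Cc=\bigcup_{M\in\M}\Ss_M$, a closed cone. The condition suggested by (\ref{ito}) is:

\smallskip
(Q) There is a symmetric matrix $P$ such that $[Pv,v]>0$ for all $v\in\Cc\setminus\{0\}$.
\smallskip

Write $P=\left(\begin{smallmatrix}-A&S\\S^\top&D\end{smallmatrix}\right)$. Then (Q) says that
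\begin{equation}\label{lmi}
\langle AG,G\rangle+\langle Dg,g\rangle+2\langle G,Sq\rangle-2\langle z,Sg\rangle<\langle Az,z\rangle+\langle Dq,q\rangle
\end{equation}
whenever $(G,g)=M(z,q)$, $M\in\M$ and $(z,q)\ne0$. Taking $M=0$ shows that $A$ and $D$ are positive definite. For $S=0$ this is a contraction condition, and the terms in $S$ are those that occur in monotonicity conditions. Our problem is to compare solvability with (Q).

\subsection{The solvability criterion}

\subsubsection{A priori estimates}

\begin{lemma}\label{cont}
Let $\M$ be convex. Suppose that, for some $C$ independent of $T$, every driftless process on $[0,T]$ with $x_0=0$ and $y_T=0$ satisfies
\begin{equation}\label{apriori}
\|v\|\le C\|\dist(v,\Cc)\|.
\end{equation}
Then $\M$ is solvable.
\end{lemma}

\begin{proof}
We use the method of continuation. For $\lambda\in[0,1]$ and $h=(\Phi^0,\Gamma^0)\in M^2$, consider (\ref{eq}) with coefficients $\lambda(\Phi,\Gamma)+h$. For $\lambda=0$ it is uniquely solvable, by \cite{PP} and time reversal. If also $\xi=0$ and $\eta=0$, It\^o's formula for $|x|^2$ and $|y|^2$ gives
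\begin{equation}\label{basic}
\sup_t\|X_t\|+\|\zeta\|\le C(\sqrt T\|\Phi^0\|+\|\Gamma^0\|).
\end{equation}

Let $T\le1$. Take two solutions with the same $\lambda,\xi,\eta$ and different free terms. Denote differences by hats, with $\hat\Phi,\hat\Gamma$ the differences of the full coefficients along the solutions. Let $(\bar X,\bar\zeta)$ solve the equation with $\lambda=0$, zero data and free term $(\hat\Phi,0)$. Then $\hat X-\bar X$ is driftless with zero data and integrand $v(\hat\zeta-\bar\zeta,\hat\Gamma)$. Since $\lambda\M\subset\M$, this integrand is within $|\bar\zeta|+L|\hat X|+|\hat h|$ of $\Cc$. By (\ref{apriori}), (\ref{basic}) and (H1),
\begin{gather*}
\|\hat\zeta\|\le C(\sqrt T\|\hat\Phi\|+\|\hat X\|+\|\hat h\|),\qquad
\|\hat X\|\le C\sqrt T(\|\hat\Phi\|+\|\hat\Gamma\|),\\
\|\hat\Phi\|+\|\hat\Gamma\|\le C(\|\hat X\|+\|\hat\zeta\|+\|\hat h\|).
\end{gather*}
For $T\le T_0(L,\M)$ we obtain $\|\hat X\|+\|\hat\zeta\|\le C\|\hat h\|$, uniformly in $\lambda$. The contraction principle therefore carries unique solvability for all $h$ from $\lambda$ to $\lambda+\delta$, for all $\delta$ below a bound independent of $\lambda$. Finitely many steps reach $\lambda=1$.
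\end{proof}

\begin{theorem}\label{suff}
In every dimension, (Q) implies that $\M$ is solvable.
\end{theorem}

\begin{proof}
The left side of (\ref{lmi}) is convex in $\Gamma$, so we may replace $\M$ by its convex hull. By (\ref{cpt}) there is $\delta>0$ with $[Pv,v]\ge\delta|v|^2-C\dist(v,\Cc)^2$. If $X$ is driftless with $x_0=0$ and $y_T=0$, then (\ref{ito}) gives
\[
E\int_0^T[Pv,v]\,dt=-E\langle Ax_T,x_T\rangle-E\langle Dy_0,y_0\rangle\le0 .
\]
Thus (\ref{apriori}) holds.
\end{proof}

\subsubsection{Inequalities for loops}

We say that the dimensions are \emph{low} if $N=1$, or if $N=2$ and $\min(d,l)=1$. The special role of the plane comes from the following lemma.

\begin{lemma}\label{plane}
Let $\gamma$ be a complex Brownian motion started at $0$, and let $\phi:\mathbb C\to\R$ be homogeneous. Suppose that $E\phi(\gamma_\tau)\ge0$ for every integrable stopping time $\tau$ of $\gamma$. Then $\sum_i\phi(a_i)\ge0$ for every finite family of complex numbers with $\sum_ia_i^2=0$.
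\end{lemma}

\begin{proof}
Write $\phi(a)=\psi(a^2)$, where $\psi$ is continuous and $\psi(\lambda w)=\lambda\psi(w)$ for $\lambda\ge0$. We must show that $\sum w_i=0$ implies $\sum\psi(w_i)\ge0$. By Carath\'eodory's theorem, such a relation is a sum of relations $\sum\lambda_iw_i=0$ with $\lambda_i\ge0$ and at most three nonzero terms. By continuity it is enough to treat $w_1+w_2+w_3=0$ with the $w_i$ pairwise linearly independent over $\R$.

The rays $\R_+w_i$ cut the plane into three sectors of angle less than $\pi$. Their preimage under $a\mapsto a^2$ consists of three lines, which cut the plane into six sectors of angle less than $\pi/2$. Let $\tau$ be the first time after $1$ at which $\gamma$ meets these lines.

In a sector of angle $\vartheta<\pi/2$, the product $u$ of the distances to the two boundary lines satisfies $u\ge0$ and $\frac12\Delta u=-\cos\vartheta$. The mean exit time from a point $a$ is therefore at most $|a|^2/\cos\vartheta$. Hence $E\tau<\infty$, and consequently $E\gamma_\tau^2=0$ and $E|\gamma_\tau|^2=2E\tau>0$.

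Write $\gamma_\tau^2=\sum\rho_iw_i$, where $\rho_i\ge0$ and at most one $\rho_i$ is nonzero. From $\sum(E\rho_i)w_i=0$ we get $E\rho_1=E\rho_2=E\rho_3>0$. Thus $0\le E\phi(\gamma_\tau)=(E\rho_1)\sum\psi(w_i)$.
\end{proof}

A \emph{block} on $[s,t]$ is a driftless process with $X_t=0$ such that $X_r$ and $v_r$ are $\F^W_{s,r}\vee\F^B_{r,t}$-measurable. Its \emph{output} is $Z=X_s$, a centered functional of $B$. A \emph{loop} is a block with output $0$. A finite family $v_i=(a_i,b_i)\in\mathbb V$ is \emph{balanced} if
\[
\sum_ia_ia_i^\top=\sum_ib_ib_i^\top .
\]
Equivalently, $\sum_i[Pv_i,v_i]=0$ for all symmetric $P$. By (\ref{ito}), the integrand of a loop is balanced on average. In low dimensions, homogeneous functions detect no other constraint.

\begin{theorem}\label{loops}
Let the dimensions be low and let $c:\mathbb V\to\R$ be homogeneous. If $J(X):=E\int c(v_r)\,dr\ge0$ for every loop, then $\sum_ic(v_i)\ge0$ for every balanced family.
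\end{theorem}

\begin{proof}
Brownian scaling moves a block to any other interval and preserves its cost $J$ and the law of its output. The horizon therefore plays no role.

By adjoining an arbitrarily small balanced family, we may assume that $\sum a_ia_i^\top$ is invertible. After a linear change of coordinates in $\R^N$, applied also to $c$, we may assume
\begin{equation}\label{iso}
\sum_ia_ia_i^\top=\sum_ib_ib_i^\top=I.
\end{equation}

\emph{Step 1: two operations on blocks.}

(A) Place blocks $X^1,\dots,X^m$ on adjacent intervals, \emph{from right to left}. Extend $X^j$ by $0$ to the right of its interval and by its output $Z_j$ to the left. Let $\theta_j$ be a bounded real function of $Z_1,\dots,Z_{j-1}$. It depends only on increments of $B$ to the right of the $j$th interval. So it is independent of $X^j$ and can be taken inside both stochastic integrals on that interval. Hence $\sum\theta_jX^j$ is a block with output $\sum\theta_jZ_j$ and cost $\sum E[\theta_j^2]J(X^j)$.

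(B) Let $X$ be a block on $[1,2]$ with output $Z$. Let $e\in\R^d$ be a unit vector and $\beta\in L^2(\F^B_{1,2};\R^{N\times l})$. Define
\[
X'_r=\begin{cases}\langle e,W_r\rangle Z+\beta(B_1-B_r),&0\le r\le1,\\
\langle e,W_1\rangle X_r,&1\le r\le2.\end{cases}
\]
This is a block, with integrand $(Ze^\top,\beta)$ on $[0,1]$. Its cost is $J(X)+Ec(Ze^\top,\beta)$, and its output has covariance $E\beta\beta^\top$.

\emph{Step 2: the matrix $P$.} For positive semidefinite $\Sigma$, let $\Lambda(\Sigma)$ be the infimum of $J$ over the blocks with $EZZ^\top=\Sigma$. Such blocks exist: take $X_r=\int_r^1b\,dB$ with a suitable deterministic function $b$. Operation (B) with $\beta=0$ produces a loop, so the hypothesis gives $\Lambda(\Sigma)\ge-C\tr\Sigma$.

By (A) with constant weights, $\Lambda$ is subadditive and $\Lambda(\lambda\Sigma)=\lambda\Lambda(\Sigma)$ for $\lambda>0$. It is thus a finite convex function and has a subgradient $P$ at the interior point $I$. This symmetric matrix satisfies
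\[
\Lambda(\Sigma)\ge\tr(P\Sigma)\ \text{ for all }\Sigma,\qquad\Lambda(I)=\tr P.
\]
Applied to the block built in (B), this gives
\begin{equation}\label{star}
J(X)+Ec(Ze^\top,\beta)\ge E\langle P\beta,\beta\rangle .
\end{equation}
For $\varepsilon>0$ fix a block $X^\varepsilon$ whose output $Z^\varepsilon$ has covariance $I$ and whose cost is at most $\tr P+\varepsilon$.

\emph{Step 3: $N=1$.} Write $a_i=|a_i|e^\top$ and apply (\ref{star}) to $|a_i|X^\varepsilon$ and $\beta=Z^\varepsilon b_i$. We obtain $|a_i|^2(P+\varepsilon)+c(v_i)\ge P|b_i|^2$. Sum over $i$ and let $\varepsilon\to0$.

\emph{Step 4: $N=2$.} By time reversal we may assume $d=1$, and we take $e=1$. Put $\tilde c(v)=c(v)+[Pv,v]$, so that $\sum\tilde c(v_i)=\sum c(v_i)$. Choose $R>0$ with $|b_i|\le R|a_i|$ whenever $a_i\neq0$, and set
\[
\phi(a)=\min_{|b|\le R|a|}\tilde c(a,b),\qquad a\in\R^2 .
\]
This function is homogeneous. Inequality (\ref{star}) with $X=0$ shows that $\tilde c(0,b)\ge0$. Hence $\tilde c(v_i)\ge\phi(a_i)$ for every $i$, including those with $a_i=0$. If we identify $\R^2$ with $\mathbb C$, then (\ref{iso}) gives $\sum a_i^2=0$. It remains to check the hypothesis of Lemma \ref{plane}.

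In (\ref{star}), choose for $\beta$ a Borel minimizer in the definition of $\phi(Z)$. For every block we get
\[
E\phi(Z)\ge E\langle PZ,Z\rangle-J(X).
\]
Apply this to the block built by (A) from copies of $X^\varepsilon$. Its output has covariance $(\sum E\theta_j^2)I$, so
\begin{equation}\label{disc}
E\phi\Big(\sum_j\theta_jZ_j\Big)\ge-\varepsilon\sum_jE\theta_j^2,
\end{equation}
where the $Z_j$ are independent copies of $Z^\varepsilon$.

Let $\theta$ be a real step process on a finite grid $(t_p)$, whose value on $(t_{p-1},t_p]$ is a bounded continuous function of the increments of $\gamma$ over the earlier grid intervals. In $\int\theta\,d\gamma$, replace the $p$th increment of $\gamma$, wherever it occurs, by $\sqrt{(t_p-t_{p-1})/m}$ times the sum of the $p$th group of $m$ consecutive variables $Z_j$. The result has the form $\sum\theta_jZ_j$.

As $m\to\infty$, the central limit theorem shows that this sum converges in law to $\int\theta\,d\gamma$, and that $\sum E\theta_j^2\to E\int\theta^2dt$. The second moments therefore converge too, so the squared norms are uniformly integrable. Thus (\ref{disc}) yields $E\phi(\int\theta\,d\gamma)\ge-\varepsilon E\int\theta^2dt$.

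Let $\varepsilon\to0$. The processes $\theta$ considered are dense among the square integrable predictable processes of $\gamma$. Taking $\theta=1_{[0,\tau]}$ in the limit gives $E\phi(\gamma_\tau)\ge0$, as required.
\end{proof}

\subsubsection{The converse theorem}

\begin{theorem}\label{main}
Let $N=1$, or let $N=2$ and $\min(d,l)=1$. A compact set $\M$ containing $0$ is solvable if and only if (Q) holds.

If (Q) fails, then for every $T>0$ there is a process $(M_t)\in M^2$, taking at most four values, all in $\M$, with the following property. For every $h$ in a dense $G_\delta$ subset of $M^2$, the differential equations in (\ref{eq}) with
\begin{equation}\label{lin}
\Phi=0,\qquad\Gamma(t,X,\zeta)=M_t\zeta+h_t
\end{equation}
have no solution in $S^2\times M^2$ on any nondegenerate subinterval of $[0,T]$, even when no boundary condition is imposed.
\end{theorem}

\begin{proof}
In view of Theorem \ref{suff}, only the second assertion needs proof. Assume that (Q) fails.

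\emph{Step 1: a balanced family for the adjoint class.} Let $\sigma$ change the sign of the second component of a pair. Then
\[
[v(\zeta,\Gamma),v(\zeta',\Gamma')]=\langle\sigma\Gamma,\Gamma'\rangle-\langle\sigma\zeta,\zeta'\rangle .
\]
So the orthogonal space of $\Ss_M$ for $[\cdot,\cdot]$ is the space $\Ss_M^\circ$ of all $v(\sigma M^\top\sigma\Gamma',\Gamma')$. It has dimension $nd+kl$, and $\Cc^\circ=\bigcup_{M\in\M}\Ss^\circ_M$ is a closed cone.

Suppose that a symmetric matrix $R$ satisfied $[Rw,w]<0$ on $\Cc^\circ\setminus\{0\}$. Taking $M=0$ shows that its upper left $n\times n$ block is negative definite and its lower right $k\times k$ block is positive definite. So $R$ has $n$ negative and $k$ positive eigenvalues, and the form $[R\,\cdot,\cdot]$ is nondegenerate with negative index $nd+kl$. Each $\Ss_M^\circ$ is then a maximal negative subspace. Its orthogonal space for this form, which is $R^{-1}\Ss_M$, is therefore positive definite. This is (Q) with $P=R^{-1}$, a contradiction.

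By separation, $0$ lies in the convex hull of the compact set
\[
\{aa^\top-bb^\top:(a,b)\in\Cc^\circ,\ |(a,b)|=1\}.
\]
This set lies in a space of dimension at most three. Hence there is a balanced family of at most four nonzero vectors $w_i\in\Ss^\circ_{M^{(i)}}$, with $M^{(i)}\in\M$.

\emph{Step 2: approximate adjoint solutions.} Put $\delta(w)=\min_i\dist(w,\Ss^\circ_{M^{(i)}})$. For $\varepsilon>0$, the homogeneous function $c(w)=\delta(w)^2-\varepsilon^2|w|^2$ satisfies $\sum c(w_i)<0$. By Theorem \ref{loops} and scaling, every interval carries a loop whose integrand satisfies $\|w\|=1$ and $\|\delta(w)\|<\varepsilon$.

\emph{Step 3: the slope.} List the subintervals of $[0,T]$ with distinct rational endpoints as $\Delta_1,\Delta_2,\dots$, each occurring infinitely often. Choose inductively intervals $I_p\subset\Delta_p$ of length at most $2^{-p}$, and loops on $I_p$ with integrands $w^p$ (extended by zero), such that
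\[
\|w^{p'}1_{I_p}\|\le2^{-p}\quad(p'<p),\qquad\|w^p\|=1,\qquad\|\delta(w^p)\|\le2^{-p}.
\]
Almost every $t$ belongs to only finitely many $I_p$. If $p$ is the largest such index, let $M_t=M^{(i)}$ for the first $i$ attaining the minimum in $\delta(w^p_t)$. At all other times let $M_t=M^{(1)}$. Then $(M_t)\in M^2$ and
\begin{equation}\label{near}
\|\dist(w^p_\cdot,\Ss^\circ_{M_\cdot})\|\le2^{-p}+\sum_{p'>p}2^{-p'}=2^{1-p}.
\end{equation}

\emph{Step 4: the free term.} Define bounded linear functionals on $M^2$ by
\[
\ell_p(h)=2^pE\int[v(0,h_t),w^p_t]\,dt .
\]
The norm of $\ell_p$ is $2^p$ times the norm of the $\Gamma$-component of $w^p$. For $w=v(\zeta',\Gamma')$, the description of $\Ss_M^\circ$ gives $|w|\le C(|\Gamma'|+\delta(w))$. Hence $\|\ell_p\|\to\infty$. By the theorems of Banach--Steinhaus and Baire, for all $h$ in a dense $G_\delta$ set we have
\[
\sup\{|\ell_p(h)|:\Delta_p=\Delta\}=\infty\quad\text{for every rational interval }\Delta .
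\]
Suppose that for such an $h$ there is a solution on an interval containing $\Delta$. It is driftless with integrand $v(\zeta,M\zeta)+v(0,h)$. When $\Delta_p=\Delta$, pair it with the $p$th loop by (\ref{ito}). The boundary terms vanish, so (\ref{near}) gives
\[
|\ell_p(h)|=2^p\Big|E\int_{I_p}[v(\zeta_t,M_t\zeta_t),w^p_t]\,dt\Big|\le2\|v(\zeta,M\zeta)1_\Delta\| .
\]
The right side is finite and independent of $p$, a contradiction.
\end{proof}

\subsubsection{Higher dimensions}

In higher dimensions, Lemma \ref{kernel} constrains the integrands in ways that (\ref{ito}) does not see. Consider the three cases
\begin{equation}\label{cases}
\text{(i) }N,d,l\ge2;\qquad\text{(ii) }N\ge3,\ \max(d,l)\ge2;\qquad\text{(iii) }N\ge56 .
\end{equation}

\begin{lemma}\label{rigid}
In each case of (\ref{cases}) there are nonempty finite families of nonzero matrices $\alpha_i\in\R^{N\times d}$ and $\beta_j\in\R^{N\times l}$, with $\sum\alpha_i\alpha_i^\top=\sum\beta_j\beta_j^\top$, such that every kernel satisfies
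\begin{equation}\label{rig}
\|K\|\le C\big(\|\dist(a^K,\mathcal A)\|+\|\dist(b^K,\mathcal B)\|\big).
\end{equation}
Here $\mathcal A=\bigcup\R\alpha_i$, $\mathcal B=\bigcup\R\beta_j$, and $C$ does not depend on $T$.
\end{lemma}

\begin{proof}
Let $U$ and $V$ be the linear spans of $\mathcal A$ and $\mathcal B$. Let $\mathcal K$ be the space of tensors with all slices $K_{\cdot\cdot j}$ in $U$ and all slices $K_{\cdot i\cdot}$ in $V$, and let $\Pi$ be the orthogonal projection onto it. In finite dimensions,
\[
|K-\Pi K|^2\le C\sum_j\dist(K_{\cdot\cdot j},U)^2+C\sum_i\dist(K_{\cdot i\cdot},V)^2 .
\]
By the It\^o isometry, $\|K-\Pi K\|$ is bounded by a multiple of the right side of (\ref{rig}). It therefore suffices to prove (\ref{rig}) for $\mathcal K$-valued kernels. All matrices below are padded with zeros to the required size.

\emph{Case (i).} Take one matrix on each side, $\alpha=\beta=I_2$. A tensor in $\mathcal K$ has the form $K_{pij}=\alpha_{pi}u_j=\beta_{pj}u'_i$. For fixed $j$, the matrix $u_j\alpha$ thus has rank at most one, which forces $u_j=0$. So $\mathcal K=\{0\}$.

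\emph{Case (ii).} By symmetry assume $l\ge2$. Put
\[
\Theta(\kappa)=\begin{pmatrix}\kappa_1&-\kappa_2\\\kappa_2&\kappa_1\\\kappa_1&\kappa_2\end{pmatrix},\qquad
\beta_1=\Theta(1,0),\quad\beta_2=\Theta(0,1),
\]
and $\alpha_i=\sqrt2\,e_i\in\R^{3\times1}$ for $i=1,2,3$. Both covariance sums equal $2I_3$.

For a $\mathcal K$-valued kernel and fixed $s$, we have $a^K_s=\int_s^T\Theta(\kappa_r)\,dB_r$ for some $\R^2$-valued $\kappa$. Write this vector as $(\mu,u)\in\R^2\times\R$. In reversed time it is the final value of a continuous martingale started at $0$. The first two coordinates are orthogonal martingales. All three have the same quadratic variation, with final value $\tau=\int_s^T|\kappa_r|^2dr$. Since $\dist((\mu,u),\mathcal A)\ge\min(|\mu|,|u|)$, it is enough to prove
\begin{equation}\label{minb}
E\min(|\mu|^2,u^2)\ge c_0E\tau
\end{equation}
with an absolute constant $c_0>0$, and then to integrate in $s$. We may assume $0<E\tau<\infty$. Let $\mathbb Q$ have density $\tau/E\tau$ with respect to the underlying probability $\mathbb P$.

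Along the third martingale, It\^o's formula shows that $u^4/(\delta+\langle u\rangle)$ has drift $(6\rho-\rho^2)d\langle u\rangle\le9\,d\langle u\rangle$, where $\rho=u^2/(\delta+\langle u\rangle)$. Localizing and letting $\delta\downarrow0$, we get $E[u^4/\tau;\tau>0]\le9E\tau$. Under $\mathbb Q$, the variable $u^2/\tau$ therefore has mean $1$ and second moment at most $9$. The Paley--Zygmund inequality gives
\[
\mathbb Q(u^2\ge\tau/2)\ge1/36 .
\]

By the time change theorem for conformal martingales \cite[Chapter V]{RY}, we have $\mu=\gamma_\tau$, where $\gamma$ is a planar Brownian motion in a filtration for which $\tau$ is a stopping time. Let $p(\varepsilon)$ be the supremum, over starting points, of the probability that planar Brownian motion visits the disc $\{|a|^2\le4\varepsilon\}$ during $[1,3]$. The density at time $1$ is at most $1/2\pi$. So $2\pi p(\varepsilon)$ is at most the mean area of the $2\sqrt\varepsilon$-neighbourhood of a path of duration $2$. The path has area zero, so $p(\varepsilon)\to0$ as $\varepsilon\to0$.

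The Markov property at time $\lambda$ and scaling give
\[
\mathbb P(2\lambda<\tau\le4\lambda,\ |\mu|^2\le\varepsilon\tau)\le p(\varepsilon)\,\mathbb P(\tau>\lambda).
\]
Multiplying by $4\lambda$ and summing over $\lambda\in2^{\mathbb Z}$ yields $\mathbb Q(|\mu|^2\le\varepsilon\tau)\le8p(\varepsilon)$. Fix $\varepsilon\le\frac12$ with $8p(\varepsilon)\le1/72$. Then $\mathbb Q(\min(|\mu|^2,u^2)\ge\varepsilon\tau)\ge1/72$, which proves (\ref{minb}) with $c_0=\varepsilon/72$.

\emph{Case (iii).} There is a Hadamard matrix of order $56$, obtained by doubling Paley's matrix of order $28$. Normalize it to an orthogonal matrix $O$, and take the column vectors $\alpha_i=e_i$ and $\beta_j=O^\top e_j$. The function
\[
H(a)=\sum_ia_i^2\log\frac{|a|^2}{a_i^2},\qquad a\in\R^{56},
\]
is homogeneous and $C^1$, and it vanishes on $\mathcal A$. The entropic uncertainty inequality \cite{MU} states that
\[
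H(u)+H(Ou)\ge-2|u|^2\log\max_{i,j}|O_{ij}|=|u|^2\log56 .
\]
Off the coordinate hyperplanes, direct differentiation and Gibbs' inequality give
\[
\tfrac12D^2H(a)[u,u]=\sum_iu_i^2\log\frac{|a|^2}{a_i^2}-2|u|^2+\frac{2\langle a,u\rangle^2}{|a|^2}\ge H(u)-2|u|^2 .
\]
A line through a point with nonzero coordinates meets these hyperplanes finitely often. Integrating along such lines and using continuity, we obtain for all $a,u$
\[
H(a+u)\ge H(a)+\langle\nabla H(a),u\rangle+H(u)-2|u|^2 .
\]
(This is the form taken at $p=2$ by the sharp uniform convexity inequality for $\ell^p$ \cite{BCL}.) For an integral against a real Brownian motion $\gamma$ it follows that
\[
EH\Big(\int\kappa\,d\gamma\Big)\ge E\int\big(H(\kappa)-2|\kappa|^2\big)dt,
\]
first for bounded step integrands and then by density.

A $\mathcal K$-valued kernel is $\R^{56}$-valued and is integrated only against $B^1$ and $W^1$. Apply the last inequality to $a^K$ and to $Ob^K$, and add:
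\[
E\int_0^T\big(H(a^K_t)+H(Ob^K_t)\big)dt\ge(\log56-4)\|K\|^2 .
\]
By (\ref{cpt}), the left side is at most $2\varepsilon\|K\|^2+C_\varepsilon(\|\dist(a^K,\mathcal A)\|^2+\|\dist(b^K,\mathcal B)\|^2)$. Since $\log56>4$, (\ref{rig}) follows.
\end{proof}

\begin{theorem}\label{high}
In each case of (\ref{cases}), and for every decomposition $N=n+k$, there is a convex polytope $\M$ containing $0$ which is solvable and does not satisfy (Q).
\end{theorem}

\begin{proof}
Take the families of Lemma \ref{rigid}, and a vector $e$ such that all $e^\top\alpha_i$ and $e^\top\beta_j$ are nonzero. Perturb $ee^\top$ slightly (or $-ee^\top$, if $k=0$) to obtain a symmetric matrix $P$ with $n$ negative and $k$ positive eigenvalues. The numbers $s_i=\langle P\alpha_i,\alpha_i\rangle$ and $t_j=\langle P\beta_j,\beta_j\rangle$ are then all nonzero and of one sign. In particular $\sum|s_i|=\sum|t_j|$.

The conclusions of Lemma \ref{rigid} are invariant under linear changes of coordinates in $\R^N$. We may therefore assume $P=\operatorname{diag}(-I_n,I_k)$, so that $[Pv,v]=|\zeta|^2-|\Gamma|^2$ for $v=v(\zeta,\Gamma)$. Define
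\[
v_{ij}=(|t_j|^{1/2}\alpha_i,\ |s_i|^{1/2}\beta_j)=v(\zeta_{ij},\Gamma_{ij}).
\]
This family is balanced. Also $[Pv_{ij},v_{ij}]=0$, so $|\zeta_{ij}|=|\Gamma_{ij}|>0$. Let $\M$ be the convex hull of $0$ and the maps
\[
\zeta\mapsto|\zeta_{ij}|^{-2}\langle\zeta,\zeta_{ij}\rangle\Gamma_{ij}.
\]
The cone $\Cc$ contains the balanced family $(v_{ij})$, so (Q) fails.

All maps in $\M$ have operator norm at most one, so $[Pv,v]\ge0$ on $\Cc$. By strict convexity of the Euclidean ball, equality holds only on the lines $\R v_{ij}$. These lie in $\mathcal A\times\mathcal B$.

Suppose that (\ref{apriori}) fails. Then there is a sequence of driftless processes, on possibly different horizons, with $x_0=0$, $y_T=0$, $\|v\|=1$ and $\|\dist(v,\Cc)\|\to0$. By (\ref{ito}),
\[
\|X_0\|^2+\|X_T\|^2+E\int[Pv,v]\,dt=0 .
\]
By (\ref{cpt}), the negative part of $[Pv,v]$ tends to $0$ in $L^1$. Hence $\|X_0\|$, $\|X_T\|$ and $E\int|[Pv,v]|\,dt$ all tend to $0$. Using (\ref{cpt}) again, with $\psi(v)=\dist(v,\Cc)^2+|[Pv,v]|$, we find $\|\dist(v,\mathcal A\times\mathcal B)\|\to0$. Lemmas \ref{kernel} and \ref{rigid} now give $\|K\|\to0$ and then $\|v\|\to0$, a contradiction. So (\ref{apriori}) holds, and Lemma \ref{cont} applies.
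\end{proof}

\begin{remark}
These examples are not borderline. If $\Cc_\varepsilon$ is the cone of the closed $\varepsilon$-neighbourhood of $\M$, then $\dist(v,\Cc)\le\dist(v,\Cc_\varepsilon)+\varepsilon|v|$. So (\ref{apriori}), and with it solvability, persists for small $\varepsilon$.
\end{remark}

\section{Applications}

\subsection{The scalar equation and the constant $1/2$}

Let $n=k=d=l=1$, $1\le p\le\infty$ and $\rho\ge0$. Let $\M_{p,\rho}$ be the set of $2\times2$ matrices with $\ell^p$ operator norm at most $\rho$. By the Hahn--Banach theorem, (H2) then says exactly that $\zeta\mapsto\Gamma$ is $\rho$-Lipschitz for the $\ell^p$ norm.

\begin{theorem}\label{lp}
(a) The set $\M_{p,\rho}$ is solvable if and only if $\rho<2^{-|1/2-1/p|}$.

(b) Let $\rho<1$, and let $M_t\in\M_{p,\rho}$ be deterministic and measurable in $t$. Then (\ref{eq}) with the coefficients (\ref{lin}) is uniquely solvable for all $T$ and all square integrable data $h,\xi,\eta$.
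\end{theorem}

\begin{proof}
(a) Condition (Q) asks for (\ref{lmi}) on the set $\{|\Gamma|_p\le\rho|\zeta|_p,\ \zeta\ne0\}$. Averaging over $\Gamma\mapsto-\Gamma$ removes $S$. Averaging over the exchange of coordinates in both $\zeta$ and $\Gamma$ then makes $A=D$. So (Q) holds exactly when $|\Gamma|<|\zeta|$ on this set. The ratio of the largest to the smallest Euclidean norm on the $\ell^p$ unit circle is $2^{|1/2-1/p|}$. Now apply Theorem \ref{main}.

(b) For a given process $\Gamma$, let $\mathcal T\Gamma$ be the component $\zeta$ of the solution with $\Phi=0$ and zero data. The equation to solve is $\zeta=\mathcal TM\zeta+\zeta^0$, where $\zeta^0$ is determined by $h,\xi,\eta$.

We use the Wiener chaos expansion. For scalar $\varphi\in M^2$ and $t_1<\dots<t_m$, let $\varphi_j(t_1,\dots,t_m)$ be the coefficient of $dW_{t_1}\cdots dW_{t_{j-1}}dB_{t_{j+1}}\cdots dB_{t_m}$ in $\varphi_{t_j}$. Then
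\[
\|\varphi\|^2=\sum_{m\ge1}\int_{t_1<\dots<t_m}\sum_{j=1}^m\varphi_j^2\,dt_1\cdots dt_m .
\]
For $\zeta=\mathcal T\Gamma$ we have $\int z\,dB=x_T+\int G\,dW$ and $\int g\,dB=y_0+\int q\,dW$. Comparing coefficients gives $z_j=G_{j-1}$ and $q_j=g_{j+1}$, with $G_0=g_{m+1}=0$.

Since $M$ is deterministic, $(M\zeta)_j=M_{t_j}\zeta_j$. Thus $\mathcal TM$ acts on each fibre $\R^{2m}$ with $\ell^p$ norm at most $\rho$, and it moves the index $j$ by one. Its $\nu$th power has entries of size at most $\rho^\nu$, with at most $4\nu+2$ nonzero entries in each row and column. Hence $(\mathcal TM)^\nu$ has norm at most $(4\nu+2)\rho^\nu$ on $M^2$, and the Neumann series converges.
\end{proof}

For $p=\infty$ and $\alpha=\rho^2$, the hypothesis on increments in $(z,q)$ reads
\[
\max(|\Delta G|^2,|\Delta g|^2)\le\alpha\max(|\Delta z|^2,|\Delta q|^2).
\]
This is more restrictive than the bound $\alpha(|\Delta z|^2+|\Delta q|^2)$ of \cite{JWZ} on each of $|\Delta G|^2$ and $|\Delta g|^2$. Yet solvability of the class, with no monotonicity assumed, already fails at $\alpha=\frac12$. For $\frac12\le\alpha<1$, part (b) shows that the slope in a counterexample of the form (\ref{lin}) has to be random.

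\subsection{A converse to the Pardoux--Peng theorem in the plane}

Let $n=0$ and $k=2$, so that (\ref{eq}) is a planar BDSDE.

\begin{theorem}
(a) Let $\min(d,l)=1$. Then $\M$ is solvable if and only if, after one linear change of the variable $y$, all its elements are strict Euclidean contractions.

(b) Let $d=l=1$, and let $\mathcal E$ be a normed plane at Banach--Mazur distance $\mathbf d$ from the Euclidean plane. The class of equations in which $g$ is $\rho$-Lipschitz in $q$ for the norm of $\mathcal E$ is solvable if and only if $\rho\,\mathbf d<1$.
\end{theorem}

\begin{proof}
Here (\ref{lmi}) reads $|D^{1/2}Mq|<|D^{1/2}q|$, so (a) follows from Theorem \ref{main}. In (b), the cone consists of all $(q,g)$ with $|g|_{\mathcal E}\le\rho|q|_{\mathcal E}$. Thus (Q) asks for a positive definite $D$ with
\[
\rho\max_{|u|_{\mathcal E}=1}|D^{1/2}u|<\min_{|u|_{\mathcal E}=1}|D^{1/2}u| .
\]
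The least possible ratio of this maximum to this minimum is $\mathbf d$.
\end{proof}

\subsection{A BDSDE beyond the quadratic criterion}

The mechanism of Case (i) in Lemma \ref{rigid} can give a large gain. Let $n=0$ and $k=d=l\ge2$, and consider
\[
-dy_t=f(t,y_t,q_t)\,dt+\chi(t,y_t,\tr q_t)\,dB_t-q_t\,dW_t,\qquad y_T=\eta,
\]
where $\chi$ is real valued and $\rho$-Lipschitz in its last argument. The set of slopes is $\M=\{q\mapsto\lambda(\tr q)I:|\lambda|\le\rho\}$.

\begin{theorem}
This set satisfies (Q) if and only if $\rho<1/k$. It is solvable for every $\rho<1$.
\end{theorem}

\begin{proof}
Taking $q=I$ in (\ref{lmi}) forces $\rho k<1$. Conversely $|Mq|\le\rho k|q|$, so $D=I$ works when $\rho k<1$.

Let $\rho<1$. Take a driftless process with $y_T=0$ and integrand $v=(q,g)$. Put $\delta=\|\dist(v,\Cc)\|$ and $\theta=k^{-1}\tr g$. Then
\[
\|g-\theta I\|\le\delta,\qquad\|\theta\|\le\rho\|\tr q\|+C\delta .
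\]
Lemma \ref{kernel} gives $q=a^K$ and $b^K=g-E[g|\F^B_{0,T}]$. Let $u_i=k^{-1}\sum_pK_{pip}$ and $K'_{pij}=1_{\{p=j\}}u_i$. By the It\^o isometry, $\|u\|\le\|\theta\|$ and $\|K-K'\|\le\delta$. Since $\sum_pK'_{ppj}=u_j$, we have $\|\tr a^{K'}\|=\|u\|$. Therefore
\[
\|\tr q\|\le\|\theta\|+C\delta .
\]
It follows that $(1-\rho)\|\theta\|\le C\delta$, and hence $\|g\|\le C\delta$. Finally $\|q\|\le\|g\|$ by (\ref{ito}). This proves (\ref{apriori}), and Lemma \ref{cont} applies.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} T. Ando and M.-H. Shih, Simultaneous contractibility, SIAM J. Matrix Anal. Appl. 19 (1998).

\bibitem{BCL} K. Ball, E. Carlen and E. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms, Invent. Math. 115 (1994).

\bibitem{DN} N. M. Duc and D. Nualart, Stochastic processes possessing a Skorohod integral representation, Stochastics Stochastics Rep. 30 (1990).

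\bibitem{Ho} L. H\"ormander, Differential equations without solutions, Math. Ann. 140 (1960).

\bibitem{JWZ} S. Ji, Q. Wei and X. Zhang, A maximum principle for controlled time-symmetric forward-backward doubly stochastic differential equation with initial-terminal state constraints, arXiv:1005.3085.

\bibitem{Kw} S. Kwapie\'n, Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients, Studia Math. 44 (1972).

\bibitem{MU} H. Maassen and J. B. M. Uffink, Generalized entropic uncertainty relations, Phys. Rev. Lett. 60 (1988).

\bibitem{MT} A. Megretski and S. Treil, Power distribution inequalities in optimization and robustness of uncertain systems, J. Math. Systems Estim. Control 3 (1993).

\bibitem{PP} E. Pardoux and S. Peng, Backward doubly stochastic differential equations and systems of quasilinear SPDEs, Probab. Theory Related Fields 98 (1994).

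\bibitem{PTT} G. Peccati, M. Thieullen and C. A. Tudor, Martingale structure of Skorohod integral processes, Ann. Probab. 34 (2006); arXiv:math/0502208.

\bibitem{PS} S. Peng and Y. Shi, A type of time-symmetric forward-backward stochastic differential equations, C. R. Math. Acad. Sci. Paris 336 (2003).

\bibitem{RY} D. Revuz and M. Yor, Continuous Martingales and Brownian Motion, 3rd ed., Springer, 1999.

\bibitem{SW} J. Song and M. Wang, On mean-field control problems for backward doubly stochastic systems, arXiv:2205.03013.

\bibitem{Yong} J. Yong, Finding adapted solutions of forward-backward stochastic differential equations: method of continuation, Probab. Theory Related Fields 107 (1997).

\bibitem{ZS1} Q. Zhu and Y. Shi, Forward-backward doubly stochastic differential equations with random jumps and stochastic partial differential-integral equations, arXiv:1005.2494.

\bibitem{ZS2} Q. Zhu and Y. Shi, Forward-backward doubly stochastic differential equations and related stochastic partial differential equations, Sci. China Math. 55 (2012).

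\end{thebibliography}

\end{document}
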